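# Precise Probabilities from Kuznetsov Independent Variables: Optimal Rates and Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznetsov independence requires interval-valued expectations of products to follow interval arithmetic. It does not assume that the variables come from stochastically independent mechanisms. We show that such mechanisms can nevertheless be recovered from the variables, to any accuracy, by deterministic functions. For every closed convex credal set on a finite space, the number of nearly fair bits that can be extracted per Kuznetsov independent variable is the lower entropy of the set, as it is under strong independence. Under epistemic independence no such bit exists if the set has nonempty interior. We then determine the cost of the first bit when all that is known is a common upper probability for the possible values, with odds $M\ge2$ times those of the uniform distribution. For $\varepsilon\le 1/M$, bias $\varepsilon$ takes $\Theta(M\log(1/\varepsilon))$ Kuznetsov independent variables, however many values there are. Two strongly independent variables suffice once the number of values is large. Finally, if the marginal set is not a singleton and contains no point mass, its Kuznetsov extensions can be mapped at a linear rate onto the strong extensions of any finitely generated credal set, up to an exponentially small error.

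*Key words:* Sets of probability distributions, Kuznetsov independence, strong and epistemic independence, lower entropy, randomness extraction.

## 1. Introduction

Sets of probability distributions, or *credal sets*, describe uncertainty that a single distribution does not capture [14, 21]. They also appear, under other names, in the study of defective sources of randomness. The basic question there is whether a fixed function of the observations can have a nearly *precise* probability although the observations do not. If it can, one obtains a fair coin, and with fair coins one can simulate any precise model.

The answer depends on the concept of independence. Take binary variables whose probabilities lie in a nondegenerate closed interval inside $(0,1)$. If the variables are stochastically independent, their parity quickly becomes fair. If one only knows that each conditional probability lies in the interval, no function of any number of them approaches a fair coin [17, 18]. These two assumptions correspond to *strong* and *epistemic* independence of credal sets.

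Kuznetsov [13] proposed a concept whose extensions lie between those of the other two. Write $\mathbb E[f]$ for the interval of expectations of $f$, and $\boxtimes$ for the product of intervals. Variables $X_1,\dots,X_n$ are *Kuznetsov independent* when

$$\mathbb E\Big[\prod_{i=1}^n f_i(X_i)\Big]=\boxtimes_{i=1}^n\,\mathbb E[f_i(X_i)]\tag{1}$$

for all real functions $f_i$. De Cooman, Miranda and Zaffalon [8] related this condition to other factorization properties. Cozman and de Campos [7] proved that a closed convex set satisfying it contains the strong extension of its marginals, and that the containment can be strict. They closed by asking when one should prefer strong, Kuznetsov or epistemic independence.

The extraction problem is well studied at both ends. There is a large literature on stochastically independent sources [6, 12]. Sources constrained through their conditional distributions given the past were analysed by Beigi, Etesami and Gohari [5], and classified by Beigi, Bogdanov, Etesami and Guo [4]. Neither line of work settles the Kuznetsov case. An extractor for independent sources can fail completely under Expression (1), as Example 1 shows. Conditional constraints alone give nothing when the credal set has nonempty interior.

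In this paper we solve the extraction problem under Kuznetsov independence, for variables with finitely many values. After some background (Section 2) and tools (Section 3), we present three results.

Section 4 deals with a single bit. Suppose each of $d$ values has probability at most $a<1$, and let $M=(d-1)a/(1-a)\ge2$. The least number $n(\varepsilon)$ of Kuznetsov independent variables that yield a bit with bias at most $\varepsilon$ satisfies

$$\frac{M-1}{2}\,\ln\frac1\varepsilon\;\le\; n(\varepsilon)\;\le\; C\,M\ln\frac M\varepsilon,$$

where $C$ is an absolute constant. The bounds match up to a constant factor when $\varepsilon\le1/M$. They separate all three concepts: for large $d$ the same task takes two variables under strong independence, and for $\varepsilon<1/3$ it is impossible under epistemic independence.

Section 5 deals with many bits and arbitrary marginal credal sets. The optimal rate is the lower entropy of the marginal set, and every smaller rate is attained with exponentially small error.

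Section 6 uses these results to transform Kuznetsov extensions approximately into strong extensions, at a linear rate. It also gives an example where the reverse transformation needs exponentially many variables.

## 2. Background: Credal sets, extensions, extractors

All variables have finitely many values, and all credal sets are nonempty, closed and convex. For a credal set $K$ and a function $f$, write $\mathbb E[f]=[\underline E[f],\overline E[f]]$ for the range of $E_q[f]$ over $q\in K$. Say that $f$ is *acceptable* for $K$ if $\underline E[f]\ge0$. A credal set is *finitely generated* if it is a polytope. Interiors are taken relative to the probability simplex, and $\log$ has base 2.

Marginal credal sets $K_1,\dots,K_n$ have three standard extensions [7, 8].

* The *strong extension* is the convex hull of the products $q_1\times\dots\times q_n$ with $q_i\in K_i$.
* The *Kuznetsov extension* $\mathrm{Kuz}(K_1,\dots,K_n)$ consists of all mass functions $p$ such that $E_p[\prod_if_i]\in\boxtimes_i\mathbb E[f_i]$ for all $f_i(X_i)$. It is the largest credal set with these marginals that satisfies Expression (1).
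* The *epistemic extension* consists of all $p$ such that, for each $i$, the distribution of $X_i$ given any values of the other variables (of positive probability) belongs to $K_i$.

When all marginals equal $K$, we write $\mathrm{Str}_n(K)$, $\mathrm{Kuz}_n(K)$ and $\mathrm{Epi}_n(K)$. Each is contained in the next. A guarantee for $\mathrm{Kuz}_n(K)$ applies to every Kuznetsov independent model whose marginals are subsets of $K$.

One fact follows directly from the definition. If a map $g$ carries every distribution in $K$ into a credal set $K'$, then applying $g$ to each variable carries $\mathrm{Kuz}_n(K)$ into $\mathrm{Kuz}_n(K')$.

Distances between distributions are total variation distances, $\max_A|P(A)-Q(A)|$. The *error* of a map $\varphi$ into $\{0,1\}^k$ on a joint credal set is the largest distance between the distribution of $\varphi(X_1,\dots,X_n)$ and the uniform distribution. The *bias* of a function $F$ into $\{-1,1\}$ is the largest value of $|E_p[F]|$, which is twice its error.

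The *lower entropy* of $K$ [1] is

$$\underline H(K)=\min_{q\in K}H(q),\qquad H(q)=-\sum_xq(x)\log q(x).$$

It is positive exactly when $K$ contains no point mass.

For $d\ge2$ and $1/d\le a<1$, let $K_{d,a}$ be the set of all mass functions on $\{1,\dots,d\}$ with $q(x)\le a$ for every $x$. This is a pari-mutuel model around the uniform distribution [21]. Every credal set without point masses is contained in some $K_{d,a}$.

## 3. Properties of Kuznetsov extensions

We first rewrite the constraints that define the extension.

**Proposition 1.** *A mass function $p$ belongs to $\mathrm{Kuz}(K_1,\dots,K_n)$ if and only if $E_p[\prod_ie_i(X_i)]\ge0$ whenever each $e_i$ is acceptable for $K_i$.*

PROOF. The condition is necessary because a product of nonnegative intervals is nonnegative.

For sufficiency, take functions $f_i$ and numbers $l_i<u_i$ with $\mathbb E[f_i]\subseteq[l_i,u_i]$. The functions $e_i^1=(f_i-l_i)/(u_i-l_i)$ and $e_i^0=1-e_i^1$ are acceptable, and $f_i=l_ie_i^0+u_ie_i^1$. For $B\subseteq\{1,\dots,n\}$, put

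$$w_B=E_p\Big[\prod_{i\in B}e_i^1\prod_{i\notin B}e_i^0\Big].\tag{2}$$

These numbers are nonnegative and add up to one. Hence

$$E_p\Big[\prod_if_i\Big]=\sum_Bw_B\prod_{i\in B}u_i\prod_{i\notin B}l_i\;\in\;\boxtimes_i[l_i,u_i].$$

Now let $[l_i,u_i]$ shrink to $\mathbb E[f_i]$. □

Thus the Kuznetsov extension is the maximal tensor product of the marginals, in the sense of Namioka and Phelps [15]. For $n\ge2$ it is therefore strictly larger than $\mathrm{Str}_n(K)$ unless $K$ is a simplex [2]. As a digression, finitely generated marginals have finitely generated cones of acceptable functions. Their Kuznetsov extension is then finitely generated, a point left undecided in [7, Section 4].

**Proposition 2.** *Let $p\in\mathrm{Kuz}_n(K)$.*

*(a) The distribution of any $m$ of the variables, given an event of positive probability determined by the other variables, belongs to $\mathrm{Kuz}_m(K)$.*

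*(b) Suppose $F$ has bias at most $\beta$ on $\mathrm{Kuz}_m(K)$. Let $F_1,\dots,F_r$ be its values on $r$ disjoint groups of $m$ variables. Then $|E_p[F_1\cdots F_r]|\le\beta^r$.*

PROOF. The indicator of the event in (a) is a sum of products of indicators of single values, and indicators are acceptable. So (a) follows from Proposition 1.

For (b), let $\mathcal D$ be the convex cone generated by the products $\prod_{i=1}^me_i(X_i)$ of acceptable functions. By Proposition 1, its dual cone consists of the nonnegative multiples of elements of $\mathrm{Kuz}_m(K)$. By the bipolar theorem, every function acceptable for $\mathrm{Kuz}_m(K)$ lies in the closure of $\mathcal D$. A product of $r$ such functions, one for each group, therefore has nonnegative expectation under $p$.

Now regard each group as one variable with credal set $\mathrm{Kuz}_m(K)$. Proposition 1 places $E_p[F_1\cdots F_r]$ in the product of $r$ copies of $[-\beta,\beta]$. □

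The next lemma says that the parity of a count is nearly fair unless the count is likely to be small.

**Lemma 1.** *Let $a\in[1/2,1)$ and $p\in\mathrm{Kuz}_n(K_{d,a})$. Fix a word $g\in\{1,\dots,d\}^n$, and let $N$ be the number of indices $i$ with $X_i=g_i$. Then $P(N\text{ is odd})\le a$, and for every $t\ge0$,*

$$\big|E_p[(-1)^N]\big|\le P(N\le t)+a^t .$$

PROOF. Let $I_i$ be the indicator of $\{X_i=g_i\}$. The functions $e_i^1=I_i/a$ and $e_i^0=1-I_i/a$ are acceptable, so Expression (2) defines a distribution $w$ on sets $B$. Every function $\psi$ on $\{0,1\}$ satisfies

$$\psi(I_i)=\psi(0)\,e_i^0+\big((1-a)\psi(0)+a\psi(1)\big)\,e_i^1 .$$

Multiply such identities over $i$ and take expectations. This shows that $\{i:I_i=1\}$ is distributed like the following random set: draw $B$ from $w$, and keep each of its elements independently with probability $a$. In particular,

$$E_p[(-1)^N]=\sum_Bw_B(1-2a)^{|B|}.$$

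Each power of $1-2a$ is at least $1-2a$, which gives the first claim. In this representation $N\le|B|$, so the sets with $|B|\le t$ have total weight at most $P(N\le t)$. For the other sets, $|1-2a|^{|B|}\le a^t$. □

By Proposition 2(b), one function with bias below one is enough to obtain an arbitrarily small bias. The difficulty is to find that function.

**Example 1.** Take $K=K_{d,1/2}$ with $d\ge4$. A $\{-1,1\}$-valued function of one variable is constant on some pair of values, so it has bias one. The same holds for products of such functions.

For prime $d$, the sum $X_1+\dots+X_n$ modulo $d$ becomes uniform under strong independence. It need not do so under Kuznetsov independence. Let $p$ be uniform on the points whose sum is $0$ or $1$ modulo $d$. We claim that $p\in\mathrm{Kuz}_n(K)$ for every $n$.

Acceptable functions are nonnegative combinations of the indicators $I_x$ and the functions $1/2-I_x$. Write $p=d^{-n}\rho$, so that $\rho$ takes the values $0$ and $d/2$. Any $n-1$ of the variables are uniformly distributed. Therefore

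$$d^n\,E_p\Big[\prod_{i\in B}\big(\tfrac12-I_{x_i}(X_i)\big)\prod_{i\notin B}I_{x_i}(X_i)\Big]=\Big(\frac d2-1\Big)^{|B|}+(-1)^{|B|}\big(\rho(x)-1\big).$$

This equals $\rho(x)$ if $B$ is empty. Otherwise it is nonnegative because $|\rho-1|\le d/2-1$ and $d/2-1\ge1$. □

## 4. Producing one fair bit

We start with lower bounds. The first of them uses the argument of Reingold, Vadhan and Wigderson [17] for Santha–Vazirani sources.

**Proposition 3.** *Let $q_0\in K$ and $\theta\in(0,1)$. Suppose that, for every function $h$ with $|h|\le1$, the mass function proportional to $q_0(1+\theta h)$ belongs to $K$. Then every $\{-1,1\}$-valued function of $n$ variables has bias at least $\theta$ on $\mathrm{Epi}_n(K)$, and at least $\theta^n$ on $\mathrm{Kuz}_n(K)$.*

PROOF. Let $q$ be the product of $n$ copies of $q_0$. Changing the sign of the function $F$ if necessary, assume $\mu=E_q[F]\ge0$. For $\lambda\in(0,1)$, let $p_\lambda$ be proportional to $q(1+\lambda F)$. Then

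$$E_{p_\lambda}[F]=\frac{\mu+\lambda}{1+\lambda\mu}\ge\lambda .$$

The distribution of one variable given all others, under $p_\theta$, has the form in the hypothesis. Hence $p_\theta\in\mathrm{Epi}_n(K)$.

If $e$ is acceptable, the choice $h=-\operatorname{sign}e$ gives $\theta E_{q_0}[|e|]\le E_{q_0}[e]$. For acceptable $e_1,\dots,e_n$ we thus have

$$E_q\Big[(1+\theta^nF)\prod_ie_i\Big]\ge\prod_iE_{q_0}[e_i]-\theta^n\prod_iE_{q_0}[|e_i|]\ge0 .$$

By Proposition 1, $p_{\theta^n}\in\mathrm{Kuz}_n(K)$. □

The hypothesis holds for some $\theta>0$ whenever $K$ has nonempty interior.

We now set out to construct an extractor. Lemma 1 cannot be used with a fixed word, because the variables may avoid that word altogether. We let the word depend on a separate *selector* variable. The aim is that, whatever values the tested variables take, only a few values of the selector give a small count.

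If the selector has many possible values, this requires many tested variables. We therefore compress the selector first, in stages whose costs form a geometric series. Each stage uses the first claim of Lemma 1. Compressing one weak source with the help of another is a familiar idea for condensers; see for instance [11]. What is specific here is the use of parities of agreements, which Kuznetsov independence allows us to control.

The words are chosen through the following counting argument, of the kind used for samplers [19].

**Lemma 2.** *Let $b\ge1$ and $D\ge2$ be integers. Let $\mathcal Y$ and $\mathcal Z$ be finite nonempty sets with $|\mathcal Y|\le D^b$. Suppose a random subset $\Phi$ of $\mathcal Z$ contains each given point with probability at most $1/(16D^2)$. Then one can choose realizations $\Phi_{y,j}$, for $y\in\mathcal Y$ and $1\le j\le b$, with the following property. For every $(z_1,\dots,z_b)\in\mathcal Z^b$, at most $\log|\mathcal Z|$ elements $y$ are* bad, *meaning that $z_j\in\Phi_{y,j}$ for at least $b/2$ indices $j$.*

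PROOF. Draw the sets independently. For fixed $y$ and $(z_1,\dots,z_b)$, the probability that $y$ is bad is at most $2^b(16D^2)^{-b/2}=(2D)^{-b}$. These events are independent for distinct $y$. Put $s=\lfloor\log|\mathcal Z|\rfloor+1$. The probability that some tuple has $s$ bad elements is at most

$$|\mathcal Z|^b\,D^{bs}\,(2D)^{-bs}=(|\mathcal Z|\,2^{-s})^b<1.\qquad\square$$

**Theorem 1.** *Let $d\ge2$ and $b\ge1$ be integers, and let $a\in[1/2,1)$. There is a $\{-1,1\}$-valued function of $n\le36db$ variables whose bias on $\mathrm{Kuz}_n(K_{d,a})$ is at most $36d^2a^{b/2}$.*

PROOF. The proof has four parts. We fix parameters, define the selectors, bound their probabilities, and finally produce the bit.

*Part 1)* Put $D_0=d$. As long as $D_{t-1}>2^{22}$, define

$$k_t=\Big\lceil\frac d{\ln(4D_{t-1})}\Big\rceil,\qquad r_t=\big\lceil6\ln^2(4D_{t-1})\big\rceil,\qquad D_t=r_t+1 .$$

For $D\ge2^{22}$ we have $6\ln^2(4D)+2\le\sqrt D$. Hence $D_t\le\sqrt{D_{t-1}}$, and the process stops at some $T\ge0$ with $D_T\le2^{22}$.

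For $1\le t\le T$ we have $k_t\le2d/\ln D_{t-1}$ and $\ln D_{t-1}\ge2^{T-t}\cdot22\ln2$. Therefore

$$k_1+\dots+k_T\le\frac{4d}{22\ln2}<d .$$

Put $k_{T+1}=34d$.

Divide the variables into blocks $0,1,\dots,T+1$. Block 0 has $b$ variables. Each block $t\ge1$ consists of $b$ *groups* of $k_t$ variables. There are at most $36db$ variables in all.

*Part 2)* We define selectors $Y_0,\dots,Y_T$. The selector $Y_t$ is a function of blocks $0,\dots,t$, and is a word of length $b$ over an alphabet of size $D_t$. Let $Y_0$ be block 0 itself.

Fix $1\le t\le T$. A *table* is a list of $r_t$ words in $\mathcal Z=\{1,\dots,d\}^{k_t}$. On input $z\in\mathcal Z$, it returns the index of its first word that agrees with $z$ in an odd number of positions. If there is no such word, it returns $\bot$.

A uniformly random word agrees with a given $z$ in an odd number of positions with probability

$$\frac{1-(1-2/d)^{k_t}}2\ge\frac{1-e^{-2k_t/d}}2\ge\frac{k_t}{3d},$$

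where the last step uses $k_t\le d$. A table of independent random words thus returns $\bot$ on $z$ with probability at most

$$e^{-r_tk_t/(3d)}\le\frac1{16D_{t-1}^2}.$$

Apply Lemma 2, with $\Phi$ the set of inputs that return $\bot$. We obtain one table for each value $y$ of $Y_{t-1}$ and each $j\le b$. The $j$th letter of $Y_t$ is what table $(Y_{t-1},j)$ returns on the $j$th group of block $t$.

Call a value of $Y_t$ *regular* if fewer than $b/2$ of its letters are $\bot$. All values of $Y_0$ are regular. By Lemma 2:

> (∗) For each value of block $t$, at most $k_t\log d$ values of $Y_{t-1}$ make $Y_t$ irregular.

*Part 3)* Fix $p\in\mathrm{Kuz}_n(K_{d,a})$. We claim that, for every regular $y$ and every event $A$ of positive probability determined by the blocks after block $t$,

$$P(Y_t=y\mid A)\le a^{b/2}.\tag{3}$$

For $t=0$, apply Proposition 2(a) to the $b$ variables of block 0 in turn.

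For $t\ge1$, condition also on the values of blocks $0,\dots,t-1$. This fixes the tables. Consider a position $j$ with $y_j\ne\bot$, and condition further on the first $j-1$ letters of $Y_t$. All this information concerns variables outside the $j$th group. By Proposition 2(a), the conditional distribution of that group lies in $\mathrm{Kuz}_{k_t}(K_{d,a})$.

The $j$th letter can equal $y_j$ only if the group agrees with one specific word in an odd number of positions. By Lemma 1, this has conditional probability at most $a$. There are more than $b/2$ such positions $j$. The chain rule, followed by averaging over the earlier blocks, gives Expression (3).

Let $\eta_t$ be the probability that $Y_t$ is irregular, so that $\eta_0=0$. Condition on the value of block $t$, and combine (∗) with Expression (3) for $Y_{t-1}$. The probability that $Y_{t-1}$ is regular and $Y_t$ is not is then at most $k_t(\log d)\,a^{b/2}$. Hence

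$$\eta_T\le(k_1+\dots+k_T)(\log d)\,a^{b/2}.\tag{4}$$

*Part 4)* A uniformly random word of length $34d$ disagrees everywhere with a given word with probability at most

$$e^{-34}\le2^{-48}\le\frac1{16D_T^2}.$$

Apply Lemma 2 once more, with $\Phi$ the set of inputs that disagree everywhere with the random word. We obtain a word $g_{y,j}$ for each value $y$ of $Y_T$ and each $j\le b$.

Let $N$ be the total number of agreements between the groups of block $T+1$ and the respective words $g_{Y_T,1},\dots,g_{Y_T,b}$. Our function is $F=(-1)^N$.

For each value of block $T+1$, at most $34d\log d$ values of $Y_T$ are bad. Every other value gives $N>b/2$. By Expressions (3) and (4),

$$P(N\le b/2)\le\eta_T+34d(\log d)\,a^{b/2}\le35d(\log d)\,a^{b/2}.$$

Now condition on blocks $0,\dots,T$. The words are then fixed, and by Proposition 2(a) we may apply Lemma 1 to block $T+1$, with $t=b/2$. Averaging over the conditioning values,

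$$|E_p[F]|\le P(N\le b/2)+a^{b/2}\le36d^2a^{b/2}.\qquad\square$$

The upper and lower bounds turn out to depend on the same parameter.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose $M=(d-1)a/(1-a)\ge2$ and $0<\varepsilon<1$. Let $n(\varepsilon)$ be the least $n$ such that some $\{-1,1\}$-valued function has bias at most $\varepsilon$ on $\mathrm{Kuz}_n(K_{d,a})$. Then*

$$\frac{M-1}2\,\ln\frac1\varepsilon\le n(\varepsilon)\le C\,M\ln\frac M\varepsilon .$$

*On $\mathrm{Epi}_n(K_{d,a})$, every such function has bias at least $(M-1)/(M+1)$, for every $n$.*

PROOF. Let $q_0$ be uniform and $\theta=(M-1)/(M+1)$. If $|h|\le1$, any two values of $1+\theta h$ have ratio at most $M$. The mass function proportional to $q_0(1+\theta h)$ therefore has masses at most $M/(M+d-1)=a$. So Proposition 3 applies, and it gives the last claim. It also gives $\theta^{n(\varepsilon)}\le\varepsilon$. The lower bound follows because $\ln(1/\theta)\le2/(M-1)$.

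For the upper bound, suppose first that $a\ge1/2$. Apply Theorem 1 with $b=\lceil2(1-a)^{-1}\ln(36d^2/\varepsilon)\rceil$. Since $a\le e^{-(1-a)}$, bias $\varepsilon$ is attained with at most

$$\frac{108\,d}{1-a}\,\ln\frac{36d^2}\varepsilon\tag{5}$$

variables. Here $d/(1-a)\le4M$ and $d\le2M$, so this bound has the required form.

Suppose now that $a<1/2$. Put $L=\lfloor1/(2a)\rfloor\ge1/(4a)$, and partition the values into $d'=\lceil d/L\rceil$ classes of size at most $L$. Each class has probability at most $1/2$. Replacing every variable by its class thus maps $\mathrm{Kuz}_n(K_{d,a})$ into $\mathrm{Kuz}_n(K_{d',1/2})$. As $M\ge ad/2$, we have $d'\le4ad+1\le9M$. Use Expression (5) with $d'$ and $1/2$ in place of $d$ and $a$. □

For comparison, we recall an argument of Chor and Goldreich [6].

**Proposition 4.** *Fix $M\ge2$ and $\varepsilon>0$, and let $a=M/(M+d-1)$. For all large $d$, some $\{-1,1\}$-valued function has bias at most $\varepsilon$ on $\mathrm{Str}_2(K_{d,a})$.*

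PROOF. Put $L=\lfloor1/a\rfloor\ge d/(2M)$. Every element of $K_{d,a}$ is a mixture of uniform distributions on sets of size $L$. There are at most $(2eM)^{2L}$ pairs of such sets. By Hoeffding's inequality, the average of a random function over the product of a given pair exceeds $\varepsilon$ in absolute value with probability at most $2e^{-\varepsilon^2L^2/2}$. The union bound is below one for large $L$. □

## 5. Extraction at the rate of lower entropy

The extra cost of Kuznetsov independence affects only the start of extraction. Once a small fraction of the variables has produced fair bits, those bits can serve as a seed for the remaining variables. The tools for this step are standard [16, 19], and Gabizon, Raz and Shaltiel [9] used a seed taken from the source itself in a different setting. We include the short proofs.

**Lemma 3.** *Suppose $\underline H(K)>0$. There is an integer $n_0$ such that, for every $m\ge1$, some map into $\{0,1\}^m$ has error at most $2^{-m/2}$ on $\mathrm{Kuz}_{3mn_0}(K)$.*

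PROOF. The set $K$ is contained in some $K_{d,a}$ with $a\in[1/2,1)$. By Theorem 1, some function $F$ of $n_0$ variables has bias at most $1/2$. Apply $F$ to $3m$ disjoint groups, and write the results as $(-1)^{B_j}$ with $B_j\in\{0,1\}$.

For an $m\times3m$ binary matrix $G$, put $U=GB$ modulo 2. Let $|\cdot|$ denote the number of ones in a binary vector. Proposition 2(b) gives $|E_p[(-1)^{v\cdot U}]|\le2^{-|vG|}$ for every $v\in\{0,1\}^m$.

For uniformly random $G$ and $v\ne0$, the mean of $4^{-|vG|}$ is $(5/8)^{3m}\le4^{-m}$. So we can fix $G$ with $\sum_{v\ne0}4^{-|vG|}\le2^{-m}$. By the Cauchy–Schwarz inequality and Parseval's identity, the distance of $U$ from uniform is at most

$$\frac12\Big(\sum_{v\ne0}E_p[(-1)^{v\cdot U}]^2\Big)^{1/2}\le2^{-m/2}.\qquad\square$$

**Lemma 4.** *Let $\Omega$ be a finite set with $|\Omega|\ge2^k$, and let $\eta>0$ satisfy $2^m\eta^2\ge\ln(2|\Omega|)$. There is a map $\chi:\Omega\times\{0,1\}^m\to\{0,1\}^k$ with the following property. If all masses of $W$ are at most $2^{-k}$, and $U$ is uniform and stochastically independent of $W$, then $\chi(W,U)$ is within $\eta$ of uniform.*

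PROOF. By convexity we may take $W$ uniform on a set of size $2^k$. Choose $\chi$ at random. For a given such set and a given event in $\{0,1\}^k$, Hoeffding's inequality bounds the probability of an excess above $\eta$ by $\exp(-2\eta^22^{k+m})$. There are at most $(2|\Omega|)^{2^k}$ pairs of a set and an event, so the union bound is below one. □

**Theorem 3.** *Let $K$ be any credal set on a finite space, and let $R>0$.*

*(a) If $R<\underline H(K)$, there are $c>0$ and maps into $\{0,1\}^{\lfloor Rn\rfloor}$ whose error on $\mathrm{Kuz}_n(K)$ is at most $e^{-cn}$ for all large $n$.*

*(b) If $R>\underline H(K)$, the error of any sequence of maps into $\{0,1\}^{\lfloor Rn\rfloor}$ tends to one, even on $\mathrm{Str}_n(K)$.*

PROOF. (a) Choose $R'$ with $R<R'<\underline H(K)$. The Rényi entropy $-s^{-1}\log\sum_xq(x)^{1+s}$ is continuous in $q$, and it increases to $H(q)$ as $s$ decreases to zero. By Dini's theorem there is $s>0$ such that

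$$\sum_xq(x)^{1+s}\le2^{-sR'}\qquad\text{for all }q\in K.\tag{6}$$

Take $n_0$ from Lemma 3, and choose $\alpha>0$ with $(1-4\alpha n_0)R'>R$. Put $m=\lceil\alpha n\rceil$ and $k=\lfloor Rn\rfloor$.

Let $U\in\{0,1\}^m$ be obtained from the first $3mn_0$ variables by Lemma 3. Let $W$ be the vector of the remaining $n'$ variables, with space of values $\Omega$. For large $n$ we have $n'\ge(1-4\alpha n_0)n$, so $R'n'-k$ grows linearly in $n$.

Fix $p\in\mathrm{Kuz}_n(K)$. By Proposition 2(a), Lemma 3 applies conditionally on each value of $W$. Hence $(W,U)$ is within $2^{-m/2}$ of $(W,U')$, where $U'$ is uniform and stochastically independent of $W$.

Again by Proposition 2(a), the distribution of each coordinate of $W$ given the earlier ones belongs to $K$. Using Expression (6) on one coordinate at a time, starting from the last, we get $\sum_wp(w)^{1+s}\le2^{-sR'n'}$. By Markov's inequality,

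$$P\big(p(W)>2^{-k}\big)\le\delta,\qquad\text{where }\delta=2^{-s(R'n'-k)}.$$

Since $|\Omega|\ge2^{R'n'}\ge2^k$, the excess mass can be moved to other points. So the distribution of $W$ is within $\delta$ of one whose masses are at most $2^{-k}$.

For large $n$, Lemma 4 applies with $\eta=2^{-m/3}$. The map $\chi(W,U)$ does not depend on $p$, and its error is at most $2^{-m/2}+\delta+2^{-m/3}$.

(b) Let the variables be stochastically independent, with a common distribution $q\in K$ of minimal entropy. Choose $R''$ with $H(q)<R''<R$. By the law of large numbers, a set of at most $2^{R''n}$ sequences has probability tending to one. Its image is a vanishing fraction of $\{0,1\}^{\lfloor Rn\rfloor}$. □

For a single distribution, Theorem 3 reduces to the classical description of entropy as intrinsic randomness [20]. It gives the lower entropy the same meaning under strong and Kuznetsov independence. When $K$ has nonempty interior, Proposition 3 shows that the error under Kuznetsov independence cannot decay faster than exponentially, and that the rate under epistemic independence is zero.

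The marginal sets need not be known or equal. For $0<h\le\log d$, the set $\{q:H(q)\ge h\}$ is itself a credal set. One sequence of maps therefore serves all Kuznetsov independent variables on $d$ values whose lower entropies are at least $h$.

## 6. From Kuznetsov independence to strong independence

So far we have removed imprecision. We can also keep it, and change only the kind of independence. Say that two sets of distributions are *within $\varepsilon$* when every element of either set is within $\varepsilon$ of some element of the other.

**Theorem 4.** *Suppose $K$ is not a singleton and contains no point mass. Let $K'$ be a finitely generated credal set on a finite space $\mathcal X'$. There are constants $C',c>0$ such that, for all large $m$, some map of $n\le C'm$ variables into $(\mathcal X')^m$ carries $\mathrm{Kuz}_n(K)$ to a set within $e^{-cm}$ of $\mathrm{Str}_m(K')$.*

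PROOF. Let $\mathcal V$ be the set of sequences of $m$ extreme points of $K'$. For $v\in\mathcal V$, let $\pi_v$ be the corresponding product distribution. Then $\mathrm{Str}_m(K')$ is the convex hull of the $\pi_v$. We use one block of variables to select $v$, and a second block to sample from $\pi_v$.

Take distinct $q_0,q_1\in K$. The memoryless channel that answers input $j\in\{0,1\}$ with a sample from $q_j$ has positive capacity. At rates below capacity there are codes whose maximal decoding error is exponentially small in their length [10, Chapter 5]. Hence there are $n_1=\Theta(m)$, a function $V$ of $n_1$ variables with values in $\mathcal V$, and distributions $p_v\in\mathrm{Str}_{n_1}(K)$ with the following property. Under $p_v$, the event $V\neq v$ has probability exponentially small in $m$, uniformly in $v$.

Put $t=\lceil m\log|\mathcal X'|\rceil+m$. By Theorem 3, a second block of $O(m)$ variables yields $U\in\{0,1\}^t$ with exponentially small error. By Proposition 2(a), this remains true given the first block. Rounding the masses of $\pi_v$ to multiples of $2^{-t}$ gives a map $g_v$ that carries the uniform distribution on $\{0,1\}^t$ to within $2^{-m}$ of $\pi_v$. Our map is $g_V(U)$.

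For each $p\in\mathrm{Kuz}_n(K)$, the output is exponentially close to $\sum_vP(V=v)\,\pi_v$, which belongs to $\mathrm{Str}_m(K')$.

Conversely, take any mixture $\sum_v\lambda_v\pi_v$. Give the first block the distribution $\sum_v\lambda_vp_v$, and fill the second block independently with samples from $q_0$. This joint distribution belongs to $\mathrm{Str}_n(K)\subseteq\mathrm{Kuz}_n(K)$, and its image is exponentially close to the given mixture. □

No such result holds for epistemic extensions if $K$ has nonempty interior and $K'$ has no point mass, however many variables are used. Composing the transformation with Theorem 1 would give a bias tending to zero, against Proposition 3.

The passage from strong to Kuznetsov extensions can be far more expensive.

**Example 2.** Let $X=(S,A)$ be a pair of bits, and let $K$ consist of all distributions in which $S$ is fair. For a function $f:\{0,1\}^n\to\{0,1\}$, let $p_f$ be uniform on the event

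$$\Gamma_f=\{A_1+\dots+A_n=f(S_1,\dots,S_n)\bmod2\}.$$

These distributions are known from the study of no-signalling correlations [3].

A function acceptable for $K$ is a nonnegative function plus a multiple of $(-1)^S$. Under $p_f$, each $S_i$ is fair given all $X_j$ with $j\ne i$. When a product of acceptable functions is expanded, every term containing a factor $(-1)^{S_i}$ therefore has expectation zero. The remaining term is nonnegative, so $p_f\in\mathrm{Kuz}_n(K)$.

Suppose a polytope $Q$ is within $1/20$ of $\mathrm{Kuz}_n(K)$. For each $f$, some extreme point of $Q$ gives $\Gamma_f$ probability at least $19/20$. If one extreme point does so for both $f$ and $f'$, then some $p\in\mathrm{Kuz}_n(K)$ gives $\Gamma_f\cap\Gamma_{f'}$ probability at least $4/5$. The vector $(S_1,\dots,S_n)$ is uniform under $p$, by Proposition 2(a). So $f$ and $f'$ agree on at least four fifths of their arguments.

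The binary entropy of $1/5$ is below $3/4$. One extreme point thus serves at most $2^{(3/4)2^n}$ of the $2^{2^n}$ functions, and $Q$ has at least $2^{2^n/4}$ extreme points.

If $K'$ has $v$ extreme points, any image of $\mathrm{Str}_N(K')$ has at most $v^N$. Such an image can be within $1/20$ of $\mathrm{Kuz}_n(K)$ only if $N\log v\ge2^n/4$. □

## 7. Conclusion

We have shown that Kuznetsov's rule of interval multiplication suffices to recover precise probabilities from any marginal credal set on a finite space that has no point mass. The optimal rate is the lower entropy, as under strong independence. For the sets $K_{d,a}$, with fixed $M\ge2$, fixed $\varepsilon<\min(1/3,1/M)$ and large $d$, the three concepts compare as follows.

| Concept | Variables needed for one bit with bias $\varepsilon$ | Bits per variable in the long run |
|---|---|---|
| Strong | at most $2$ | $\underline H(K_{d,a})$ |
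| Kuznetsov | $\Theta(M\log(1/\varepsilon))$ | $\underline H(K_{d,a})$ |
| Epistemic | no number suffices | $0$ |

This gives one operational answer to the question of how the choice among the three concepts matters.

Some questions remain. First, when $\varepsilon$ is constant and $M$ grows, Theorem 2 leaves a gap between $M$ and $M\log M$. Second, the tables in Theorem 1 are obtained by counting, and explicit ones of similar size would be useful. Finally, we have determined the order of the sample size only for the sets $K_{d,a}$. It would be interesting to know which geometric quantity replaces $M$ for a general credal set.
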